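# 0/1 Minimization: A Sharp Threshold for Almost Exact Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local search for 0/1-integer programs that minimize a nonnegative linear objective. Call a neighborhood $\epsilon$-exact if, for every such objective, all local optima are within a factor $1+\epsilon$ of optimal. We prove that if moves change at most $k$ variables and $\epsilon<k^{-k}$, then an $\epsilon$-exact neighborhood is exact, whatever the number of variables. The exponent is asymptotically best possible: some $k$-flip neighborhoods are $k^{-(1-o(1))k}$-exact but not exact. For every sufficiently large fixed $k$, we also construct a PLS-complete problem whose $k$-flip neighborhood is $k^{-(1/10-o(1))k}$-exact.

## 1 Introduction

How accurate can local search be without being exact, and how accurate can it be while local optima remain hard to find? For 0/1-integer programs, an exact neighborhood that can be searched in polynomial time leads from any feasible solution to an optimal one in polynomial time [5,14]. Orlin, Punnen, and Schulz [9] used their unit increment problem to go further. They called a neighborhood *near exact* if each local optimum is beaten by only polynomially many solutions. They proved that a PLS-complete 0/1-program has no such neighborhood unless PLS = P.[^1] Their notion measures a local optimum by its rank. We determine how far their conclusion extends when a local optimum is measured by its value.

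Throughout, we consider $\min\{cx:x\in X\}$, where $\emptyset\ne X\subseteq\{0,1\}^n$ and every $c\in\mathbb Z^n_+$ is an admissible objective.[^2] A neighborhood assigns to each $x\in X$ a set $N(x)\subseteq X$ that contains $x$ and does not depend on $c$. It need not be symmetric. A solution $x$ is locally optimal if $cx\le cy$ for all $y\in N(x)$. The neighborhood has *radius* $k$ if each $y\in N(x)$ differs from $x$ in at most $k$ coordinates. The largest such neighborhood is the *$k$-flip neighborhood*.

We call $N$ *$\epsilon$-exact* if, for every $c\in\mathbb Z^n_+$, every local optimum $x$ satisfies $cx\le(1+\epsilon)cy$ for all $y\in X$. In other words, its locality gap is at most $1+\epsilon$. It is *exact* if it is $0$-exact.

A standard determinant estimate shows that $\epsilon$-exactness implies exactness when $\epsilon<n^{-n/2}$. Our first result removes the dependence on $n$: for radius $k$, it suffices that $\epsilon<k^{-k}$. Thus the locality gap of a neighborhood of fixed radius cannot tend to one along a sequence of instances unless it is eventually equal to one. The proof rests on a local test for exactness, which we derive using unit increments. A neighborhood with finite locality gap is exact as soon as no local optimum, for any objective, can be improved by two consecutive moves.

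We then give three constructions that limit any improvement.

- For every large $k$, there is a program whose $k$-flip neighborhood is $k^{-(1-o(1))k}$-exact and not exact.
- For every large fixed $k$, there is a PLS-complete problem whose $k$-flip neighborhood is $k^{-(1/10-o(1))k}$-exact.
- If the radius may grow, then for every fixed $\delta\in(0,1)$ there is a PLS-complete problem with a $2^{-n^{1-\delta}}$-exact neighborhood of polynomial size.

Hence the error below which exactness is forced is $k^{-(1+o(1))k}$. Unless PLS = P, the error below which PLS-completeness is excluded is $k^{-\Theta(k)}$. We do not determine the constant in this last exponent.

The study of exact neighborhoods goes back to work such as that of Savage [12]; their connection with polytope adjacency is treated in [10, Chap. 19]. The closest relatives of our two-move test that we know are the local exchange criterion for M-convex functions [7, Chap. 6] and Buchberger's criterion for test sets [15]. These concern single exchanges and translation-invariant moves, respectively, whereas our feasible sets and moves are arbitrary.

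Locality gaps have been determined as a function of the move size for particular problems, and the dependence is often of order $1/k$ (see, e.g., [2,4]). A constant gap is known to be compatible with PLS-completeness, as max-cut shows [13], and approximate local optima can be computed efficiently [8]. We are not aware of an earlier dimension-free lower bound on the gap of a general inexact neighborhood, or of a PLS-complete problem with exponentially small error for all objectives. Our examples use the ill-conditioned matrices of Alon and Vu [1], who also applied them to construct very flat 0/1-simplices.

Section 2 proves the two-move test. Section 3 derives the threshold and shows that its exponent is sharp. Section 4 contains the hardness results.

[^1]: PLS is the class of polynomial local search problems of Johnson, Papadimitriou, and Yannakakis [6]. As in [9], "PLS = P" means that a local optimum of every problem in PLS can be found in polynomial time.

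[^2]: All our notions are invariant under positive scaling of $c$, so we also use nonnegative rational objectives.

## 2 The Unit Increment Problem and Exactness

Let $N^2(x):=\bigcup_{z\in N(x)}N(z)$. We say that $N$ has the *two-move property* if, for every $c\in\mathbb Z^n_+$ and every local optimum $x$, we have $cx\le cy$ for all $y\in N^2(x)$.

The local unit increment problem of [9] asks us to turn a local optimum for $c$ into one for $c+e_j$, where $e_j$ is a unit vector. Under the two-move property, one move suffices, and the value does not drop. The integrality argument below is the one used in [9, Theorem 4].

**Lemma 1.** *Let $N$ have the two-move property, let $x$ be locally optimal for $c\in\mathbb Z^n_+$, and let $j$ be an index. Then some $x'\in N(x)$ is locally optimal for $c+e_j$ and satisfies $(c+e_j)x'\ge cx$.*

*Proof.* If $x$ is locally optimal for $c+e_j$, take $x'=x$. Otherwise, let $x'\in N(x)$ be an improving neighbor. By integrality,
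$$cx\le cx'\le(c+e_j)x'\le(c+e_j)x-1\le cx .$$
Thus $(c+e_j)x'=cx$. Every $z\in N(x')$ lies in $N^2(x)$, so
$$(c+e_j)z\ge cz\ge cx=(c+e_j)x'.$$
Hence $x'$ is locally optimal for $c+e_j$. □

**Theorem 2.** *A neighborhood is exact if and only if it has the two-move property and is $\epsilon$-exact for some finite $\epsilon$.*

*Proof.* Necessity is clear. For sufficiency, let $x$ be locally optimal for $c\in\mathbb Z^n_+$, and let $y\in X$. We make the variables outside the support of $y$ expensive, one unit at a time.

Choose an integer $L>(1+\epsilon)cy$. Obtain $c'$ from $c$ by adding $L$ to each $c_j$ with $y_j=0$. Repeated application of Lemma 1 gives a local optimum $x'$ for $c'$ with $c'x'\ge cx$. By $\epsilon$-exactness,
$$c'x'\le(1+\epsilon)c'y=(1+\epsilon)cy<L .$$
Consequently, $x'_j=0$ whenever $y_j=0$. So $x'\le y$, and $cx\le c'x'\le c'y=cy$. □

The second condition cannot be dropped, as $X=\{e_1,e_2\}$ with $N(x)=\{x\}$ shows.

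## 3 $\epsilon$-Exactness versus Exactness

Let $H(d)$ be the largest absolute value of the determinant of a $d\times d$ matrix with entries in $\{0,1\}$. This function is nondecreasing. Hadamard's inequality gives $H(d)\le d^{d/2}$, and its standard form for 0/1-matrices gives $H(d)\le2^{-d}(d+1)^{(d+1)/2}$. We have $H(2)=1$, and for $k\ge2$,
$$H(2k)\le k^k\,(5/8)^k\sqrt{2k+1}\le k^k .$$

**Theorem 3.** *Let $N$ be an $\epsilon$-exact neighborhood of radius $k\ge1$ on $X\subseteq\{0,1\}^n$. If $\epsilon<1/H(\min\{2k,n\})$, and in particular if $\epsilon<k^{-k}$, then $N$ is exact.*

*Proof.* Suppose that $N$ is not exact. By Theorem 2, there are an objective $c$, a local optimum $x$, and a solution $y\in N^2(x)$ with $cy<cx$. We construct an integral objective with the same properties under which $y$ has small value.

Let $D:=\{j:x_j\ne y_j\}$ and $d:=|D|$, so that $1\le d\le\min\{2k,n\}$. A subscript $D$ denotes restriction to $D$. Define
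$$Z:=\{z\in N(x): z_j=0\text{ whenever }x_j=y_j=0\},$$
$$K:=\{g\in\mathbb R^D: g\ge0,\ \ g(z-x)_D\ge0\text{ for all }z\in Z\}.$$
Every $z\in Z$ satisfies $z_j\le x_j$ for $j\notin D$. Therefore $c_D(z-x)_D\ge c(z-x)\ge0$, and $c_D\in K$. Since $K$ is a pointed polyhedral cone and $c_D(x-y)_D>0$, some extreme ray of $K$ has a generator $g$ with $g(x-y)_D>0$.

There are $d-1$ linearly independent constraints of $K$ that are tight at $g$. Let $B$ be the matrix with these rows. The cofactor vector of $B$ spans its kernel. We may therefore scale $g$ so that, with a fixed sign,
$$gv=\pm\det\begin{pmatrix}B\\ v\end{pmatrix}\qquad\text{for all }v\in\mathbb R^D .$$
(If $d=1$, this means $g=1$.) Now $g$ is integral, so $g(x-y)_D\ge1$.

Take $v=y_D$, and negate the columns $j$ with $x_j=1$. Each row $(z-x)_D$ becomes a 0/1-vector, and the row $y_D$ does not change. The remaining rows become unit vectors up to sign. It follows that $gy_D\le H(d)$.

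Define $c'\in\mathbb Z^n_+$ by
$$c'_j:=\begin{cases}g_j&\text{if }j\in D,\\ 0&\text{if }x_j=y_j=1,\\ \sum_{i\in D}g_i&\text{if }x_j=y_j=0.\end{cases}$$
For $z\in Z$ we have $c'z=gz_D\ge gx_D=c'x$. For $z\in N(x)\setminus Z$ we have $c'z\ge\sum_i g_i\ge c'x$. Thus $x$ is locally optimal for $c'$. However, $c'y=gy_D\le H(d)$, and so
$$c'x\ge c'y+1>c'y+\epsilon H(d)\ge(1+\epsilon)c'y .$$
This contradicts $\epsilon$-exactness. □

For example, $H(4)\le3$, so a neighborhood of radius two is either exact or has locality gap at least $4/3$.

Searching an exact neighborhood solves the augmentation problem. Given a feasible solution, optimization reduces in polynomial time to augmentation [5,14]; for nonnegative objectives, see [9, Theorems 2 and 4]. This gives a counterpart of [9, Corollary 10].

**Corollary 4.** *Consider a 0/1 minimization problem in* PLS *that admits all nonnegative linear objectives. If its neighborhoods have radius $k$ and are $\epsilon$-exact with $\epsilon<k^{-k}$, then a global optimum can be found in polynomial time. In particular, the problem is not* PLS*-complete unless* PLS = P.

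Both minimization and the restriction to 0/1-variables are needed in Theorem 3. For maximization, take $X=\{0,1\}^n$ and let a move flip exactly two coordinates. A local maximum loses at most the smallest coefficient. The neighborhood is therefore inexact with gap $n/(n-1)$. For general integer variables, take $X=\{L,L+1\}$ and allow no moves.

We next show that the exponent in Theorem 3 is sharp. We use the following theorem of Alon and Vu [1]: the largest absolute value of an entry of $A^{-1}$, over all invertible $s\times s$ matrices $A$ with entries in $\{0,1\}$, is $s^{(1/2+o(1))s}$.

Our example is a 0/1-polytope that has a main diagonal of the cube as an edge. This edge passes extremely close to the convex hull of the other vertices. All other pairs of vertices differ in at most about half of the coordinates.

**Lemma 5.** *Let $A$ be an invertible $s\times s$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value $\rho\ge1$. Let $t=4^m-1$ with $m\ge1$, and put*
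$$d:=(s+1)t+6,\qquad r:=\tfrac12(s+1)\bigl(t+5+\sqrt{t+1}\bigr)+6,\qquad\epsilon:=2\rho^{-t}.$$
*In time polynomial in $s$ and $t$, one can construct from $A$ a nonempty set $W\subseteq\{0,1\}^d$, nonzero vectors $\alpha,\beta\in\{0,1\}^d$ with $\alpha+\beta=\mathbf 1$, and a vector $h\in\mathbb Q^d_+$ such that the following hold.*

*(i) $h\alpha=h\beta$, and $hw=h\alpha+1$ for all $w\in W$.*

*(ii) Let $c\in\mathbb R^d_+$ and $\mu:=\min_{w\in W}cw$. If $c\alpha\le\mu$, then $\mu\le(1+\epsilon)c\beta$. The same is true with $\alpha$ and $\beta$ exchanged.*

*(iii) Any two points of $W\cup\{\alpha,\beta\}$, other than the pair $\alpha,\beta$, differ in at most $r$ coordinates.*

*Proof.* We first work with $\alpha=\mathbf 0$ and $\beta=\mathbf 1$ and allow $h$ to have negative entries. The signs are corrected at the end.

*A sparse ill-conditioned matrix.* Permute the rows and columns of $A$ so that $|(A^{-1})_{11}|=\rho$. Let $M$ be the block matrix of order $st$ with $t$ copies of $A$ on the diagonal. Each block immediately above the diagonal has a single $1$, in position $(1,1)$. All other entries are zero. Then $M$ is invertible. Each row $M_i$ has at most $s+1$ ones, and we fix a pair $P_i$ of distinct column blocks containing them.

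Let the row vector $\lambda=(\lambda^1,\dots,\lambda^t)$ solve $\lambda M=e_1$. Blockwise, this reads $\lambda^1A=e_1$ and $\lambda^{\ell+1}A=-\lambda^\ell_1e_1$. Thus $|\lambda^\ell_1|=\rho^\ell$, and $\Lambda:=\sum_{i=1}^{st}|\lambda_i|\ge\rho^t$. Let $\sigma_i:=1$ if $\lambda_i\ge0$ and $\sigma_i:=-1$ otherwise. Put $p_i:=|\lambda_i|/\Lambda$ and $a:=M^{-1}\sigma$. Then
$$\sum_i p_i\sigma_iM_i=e_1/\Lambda,\qquad\text{and}\qquad\sigma_iM_ia=1\ \text{ for all }i.\tag{1}$$

*A balanced code.* Label the $t$ blocks by the nonzero vectors $g\in\mathbb F_2^{2m}$. For $\xi\in\mathbb F_2^{2m}$, define $b^\xi\in\{0,1\}^t$ by
$$b^\xi_g:=\langle\xi,g\rangle+g_1g_2+g_3g_4+\dots+g_{2m-1}g_{2m}\pmod2 .$$
This is the simplex code shifted by a bent function [11]. For uniformly random $\xi$, the bits of $b^\xi$ are uniform and pairwise independent. Distinct codewords differ in exactly $(t+1)/2$ positions.

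The sum of $(-1)^{b^\xi_g}$ over all $g$, including $g=0$, factors into $m$ sums that each equal $\pm2$. Hence each codeword has at most $(t+1+\sqrt{t+1})/2$ ones, and at most that many zeros.

*The set $W$.* For $b\in\{0,1\}^t$, let $\hat b\in\{0,1\}^{st}$ repeat each bit throughout its block. Say that $\xi$ *fits* $i$ if $b^\xi$ equals $(1-\sigma_i)/2$ on both blocks of $P_i$. In that case, $\hat b^\xi+\sigma_iM_i$ is a 0/1-vector. Let $W$ consist of all points of the following two types:

- $(\hat b^\xi+\sigma_iM_i,\ b^\xi,\ 000111)$, where $\xi$ fits $i$;
- $(\hat b^\xi,\ b^\xi,\ \tau)$, where $\xi$ is arbitrary and $\tau$ differs from $111000$ in exactly two positions.

There are at most $(t+1)(st+15)$ such points. Outside the last six coordinates, each differs from its vector $(\hat b^\xi,b^\xi)$ in at most $s+1$ positions. The distances in (iii) are therefore at most
$$\tfrac12(s+1)\bigl(t+1+\sqrt{t+1}\bigr)+2(s+1)+6=r .$$

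Define the linear function $h$ by
$$h(z,b,\tau):=4(z-\hat b)a+\tau_1+\tau_2+\tau_3-\tau_4-\tau_5-\tau_6 .$$
It vanishes at $\mathbf 0$ and $\mathbf 1$. By (1), it equals $4-3=1$ on points of the first type. It equals $3-2=1$ on points of the second type. This gives (i).

*A point near the center.* Draw $i$ with probability $p_i$, and independently draw $\xi$ uniformly. If $\xi$ fits $i$, take the corresponding point of the first type. Otherwise, take the point of the second type with this $\xi$ and a uniformly chosen admissible $\tau$.

For each $i$, the probability of a fit is $1/4$. Each of the last six bits thus differs from its value in $111000$ with probability $\frac14+\frac34\cdot\frac13=\frac12$. The bits of $b^\xi$ have mean $\frac12$. By (1), the mean of our random point is
$$\tfrac12\mathbf 1+\frac{e_1}{4\Lambda}\in\operatorname{conv}W .\tag{2}$$

*Correcting the signs.* In all points, complement each coordinate in which $h$ is negative. Then replace every entry of $h$ by its absolute value. Distances and differences of $h$-values are unchanged, so (i) and (iii) persist. The images $\alpha,\beta$ of $\mathbf 0,\mathbf 1$ sum to $\mathbf 1$. Both are nonzero, because the original $h$ has entries of both signs. In (2), at most the sign of the second term changes.

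It remains to prove (ii). Let $\eta:=\rho^{-t}/4\le1/4$. For $c\ge0$, (2) gives
$$\mu\le(\tfrac12+\eta)\,c\mathbf 1=(\tfrac12+\eta)(c\alpha+c\beta).$$
If $c\alpha\le\mu$, it follows that
$$\mu\le\frac{1+2\eta}{1-2\eta}\,c\beta\le(1+8\eta)\,c\beta=(1+\epsilon)\,c\beta .$$
The other case is symmetric. □

Given a large $k$, we apply Lemma 5 with the largest $t=4^m-1$ not exceeding $\log_2k$, and with a matrix $A$ from the theorem of Alon and Vu. We always choose $s$ so that $st=(\gamma+o(1))k$ for a constant $\gamma>0$. Then $t\to\infty$ and $s=k^{1-o(1)}$, so
$$d=(\gamma+o(1))k,\qquad r=(\gamma/2+o(1))k,\qquad\epsilon\le k^{-(\gamma/2-o(1))k}.\tag{3}$$

**Theorem 6.** *For every sufficiently large $k$, there is a 0/1-integer program whose $k$-flip neighborhood is $k^{-(1-o(1))k}$-exact but not exact.*

*Proof.* Take the largest $s$ with $r\le k$. Then (3) holds with $\gamma=2$, and $d>k$ for large $k$. Let $X:=W\cup\{\alpha,\beta\}$. By (iii), any two solutions are neighbors, except for $\alpha$ and $\beta$.

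A local optimum in $W$ is thus globally optimal. If $\alpha$ is locally optimal for $c$, then (ii) gives $c\alpha\le\mu\le(1+\epsilon)c\beta$. The case of $\beta$ is symmetric. Hence the neighborhood is $\epsilon$-exact.

Choose $j$ with $\alpha_j=1$, and let $c:=2h+e_j$. By (i), $c\beta<c\alpha<cw$ for all $w\in W$. So $\alpha$ is locally but not globally optimal. □

## 4 $\epsilon$-Exactness and Local Optimization

We now join many copies of the example. They interact only through its tiny error, but this is enough to encode max-cut. The relative error does not grow with the number of copies.

Fix the objects of Lemma 5. Let $G=(V,E)$ be a graph of maximum degree at most $\Delta$, with its edges oriented arbitrarily. The set $X(G)$ consists of all vectors $(y,(z^e)_{e\in E})$ with $y\in\{0,1\}^V$ and $z^e\in W\cup\{\alpha,\beta\}$ such that, for each edge $e=(u,v)$,
$$z^e=\alpha\ \Longrightarrow\ y_u=1,\qquad\qquad z^e=\beta\ \Longrightarrow\ y_v=1.\tag{4}$$

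This is an explicit integer program with $n=|V|+d|E|$ variables. Indeed, the permitted values of $(y_u,y_v,z^e)$ form a list $S$ of at most $4(|W|+2)$ binary strings. At most $(d+2)|S|$ minimal prefixes fail to extend to a member of $S$, and one linear inequality excludes each of them. A feasible solution is obtained by choosing every $z^e$ in $W$.

A *star move* at a vertex $v$ passes to a feasible solution by changing at most $y_v$ and the vectors $z^e$ of the edges incident to $v$. It is *short* if no $z^e$ changes from $\alpha$ to $\beta$ or from $\beta$ to $\alpha$. A star move changes at most $\Delta d+1$ coordinates. By (iii), a short one changes at most $\Delta r+1$.

**Lemma 7.** *Every neighborhood on $X(G)$ that contains all short star moves is $\epsilon$-exact, where $\epsilon=2\rho^{-t}$.*

*Proof.* Let $x=(y,z)$ be locally optimal for $c\ge0$. Write $c^e$ for the coefficients of $z^e$, and let $\mu_e:=\min_{w\in W}c^ew$. For each edge we select a state $o_e\in\{\alpha,\beta\}$ such that
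$$o_e\ne z^e\qquad\text{and}\qquad\mu_e\le(1+\epsilon)\,c^eo_e.\tag{5}$$

If $z^e=\alpha$, then $c^e\alpha\le\mu_e$, because replacing $z^e$ by a member of $W$ is a short star move. By (ii), we may take $o_e=\beta$. Symmetrically, if $z^e=\beta$, we take $o_e=\alpha$. If $z^e\in W$, we take $o_e=\alpha$ when $c^e\alpha>\mu_e$; otherwise, (ii) allows us to take $o_e=\beta$.

Let $X'\subseteq X(G)$ consist of the solutions in which no edge $e$ is in state $o_e$. Then $x\in X'$. Assign the edge $e=(u,v)$ to $u$ if $o_e=\beta$, and to $v$ if $o_e=\alpha$. Within $X'$, condition (4) links $z^e$ only to the vertex to which $e$ is assigned. Therefore $X'$ is a Cartesian product with one factor for each vertex, comprising that vertex and its assigned edges.

Any change within one factor is a short star move. So $x$ is optimal in every factor, and hence minimizes $c$ over $X'$.

Now let $x^*\in X(G)$. On each edge $e$ where $x^*$ uses $o_e$, substitute a cheapest member of $W$. The result lies in $X'$, and by (5) it costs at most $(1+\epsilon)cx^*$. Thus $cx\le(1+\epsilon)cx^*$. □

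**Lemma 8.** *Given edge weights $\omega\in\mathbb Z^E_+$, one can compute in polynomial time an objective $c\ge0$ on $X(G)$ with the following properties. If $(y,z)$ is globally optimal, then $y$ is a maximum cut. If no star move improves $(y,z)$, then moving a single vertex cannot increase the weight of the cut $y$.*

*Proof.* Give $y_v$ the coefficient $\sum_{e\ni v}\omega_e$, and give $z^e$ the coefficient vector $2\omega_eh$. Fix $y$. By (i) and (4), the cheapest permitted state of $e=(u,v)$ costs
$$2\omega_e\bigl(h\alpha+(1-y_u)(1-y_v)\bigr).$$
The expression $y_u+y_v+2(1-y_u)(1-y_v)$ equals $1$ if $y_u\ne y_v$, and $2$ otherwise. Hence the least cost of a solution with vertex part $y$ is
$$F(y)=(2h\alpha+2)\sum_{e\in E}\omega_e-\sum_{e=(u,v):\ y_u\ne y_v}\omega_e .$$
This proves the first assertion.

If no star move improves $(y,z)$, then each $z^e$ is a cheapest permitted state, and the cost is $F(y)$. Let $y'$ differ from $y$ at one vertex. Flipping that vertex and reoptimizing its incident edges is a star move to a solution of cost $F(y')$. Thus $F(y')\ge F(y)$. □

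We combine these lemmas with two known results. Finding a locally maximum weighted cut under single-vertex moves is PLS-complete on graphs of maximum degree five [3, Theorem 2]. Finding a maximum cut is NP-hard on graphs of maximum degree three [16].

**Theorem 9.** *For every sufficiently large fixed $k$, there are families of 0/1-integer programs, given by explicit linear inequalities and with known feasible solutions, that have the following properties.*

*(a) In the first family, the $k$-flip neighborhood is $k^{-(1/10-o(1))k}$-exact, and finding a local optimum for a nonnegative objective is* PLS*-complete.*

*(b) In the second family, the $k$-flip neighborhood is $k^{-(1/3-o(1))k}$-exact, and finding a global optimum for a nonnegative objective is* NP*-hard.*

*The $o(1)$ terms depend only on $k$.*

*Proof.* Since $k$ is fixed, the objects of Lemma 5 have constant size. The $k$-flip neighborhood can be enumerated in polynomial time, so the local search problems lie in PLS.

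For (a), use the sets $X(G)$ with $\Delta=5$, and take the largest $s$ with $5d+1\le k$. The neighborhood contains all star moves. Lemma 7 and (3), with $\gamma=1/5$, give the error bound. Lemma 8 is a PLS-reduction from local max-cut.

For (b), use $\Delta=3$, and take the largest $s$ with $3r+1\le k$. The neighborhood contains all short star moves. Lemma 7 and (3), with $\gamma=2/3$, give the error bound. The first assertion of Lemma 8 gives NP-hardness. □

If the neighborhood only needs to have polynomial size, the error can be made almost exponentially small in the number of variables.

**Theorem 10.** *For every fixed $\delta\in(0,1)$, there is a* PLS*-complete 0/1 minimization problem whose neighborhood is symmetric, has polynomial size, and is $2^{-n^{1-\delta}}$-exact on each instance with $n$ variables.*

*Proof.* Apply Lemma 5 to
$$A=\begin{pmatrix}1&1&1&0\\0&1&0&1\\0&0&1&1\\0&0&0&1\end{pmatrix},$$
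for which $(A^{-1})_{14}=2$. Thus $s=4$ and $\rho=2$. Given a graph $G$ of maximum degree at most five, choose the smallest $t=4^m-1$ with $t\ge(40|V|)^{\lceil1/\delta\rceil}$. The description of $X(G)$ can be computed in polynomial time.

Let the neighborhood consist of all star moves. It is symmetric and can be enumerated in polynomial time, since there are at most $2|V|(|W|+2)^5$ candidates. By Lemma 8, the local search problem is PLS-complete. By Lemma 7, the neighborhood is $2^{1-t}$-exact. Finally,
$$n\le|V|+\tfrac52|V|(5t+6)\le20|V|t ,$$
and so $n^{1-\delta}\le20|V|\,t^{1-\delta}\le t/2\le t-1$. □

By Theorem 3, an error below $n^{-n/2}$ forces exactness for any radius. Unless PLS = P, the exponent $1-\delta$ in Theorem 10 therefore cannot be replaced by a constant greater than one. For fixed radius, it remains open whether the constant $1/10$ in Theorem 9 can be raised to $1$. That would make PLS-completeness appear at essentially the same error as inexactness.
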